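# A Sharper NTK Complexity Measure with Its Application to Label Noise under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural tangent kernel (NTK) theory bounds the test error of a wide two-layer ReLU network by a complexity measure of data (CMD) that is known before training. However, this measure diverges with the sample size when the labels are noisy. We prove that it can be replaced by a new measure, also known before training, which is never larger up to a constant. If no two inputs are nearly antipodal, label noise contributes to the new bound only the Bayes risk times logarithmic factors, for every input distribution and every dimension. If the inputs have a bias coordinate, the noise term is at most a constant times the Bayes risk in expectation. The key tool is an exact identity for the inverse of a kernel matrix with the same singularity as the ReLU NTK. We also extend the bound to arbitrary initialization, and show that the guarantee on noise does not extend.

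## 1 Introduction

Wide networks trained to zero loss often predict well even when some of the labels they fit are wrong. In the NTK regime (Jacot et al., 2018), generalization is usually explained through the Gram matrix $H$ of the $n$ inputs and the quantity

$$\mathrm{CMD}(v):=\sqrt{v^\top H^{-1}v/n}.\tag{1}$$

Earlier results fall into two groups.

- (a) (Bounds for every distribution) Arora et al. (2019) bounded the test error by $\mathrm{CMD}(\mathbf y)$ for small initialization. Anonymous (n.d.), our starting point, obtained $\mathrm{CMD}(\mathbf y-u(0))$ for constant-scale and arbitrary initialization, where $u(0)$ is the initial output. For smooth losses, the measure can be squared (Srebro et al., 2010; Liang & Recht, 2023). Such norms blow up under label noise (Belkin et al., 2018). The usual remedies change the algorithm, for instance by regularizing it (Hu et al., 2020).
- (b) (Bounds for noisy interpolation) Mallinar et al. (2022) predicted that NTK interpolation is *tempered*, meaning that noise has a bounded cost. The proofs we know restrict the kernel's eigenfunctions under the input law. The closest is that of Barzilai & Shamir (2024), which covers the uniform law on the sphere up to logarithms. Guarantees for data-driven risk estimates use assumptions of the same kind (Misiakiewicz & Saeed, 2024).

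We obtain a bound with the generality of (a) that also yields the conclusion of (b). It replaces $H^{-1}$ in Eq. 1 by $H^{-1}KH^{-1}$, for an explicit smoother kernel $K$. The diagonal of $H^{-1}$ grows at least like the inverse distance between neighbouring inputs. Our main technical result is that the diagonal of $H^{-1}KH^{-1}$ is only polylogarithmic, however the inputs cluster. To our knowledge, this gives the first distribution-free and dimension-free proof of tempered overfitting for these networks.

Measuring a kernel predictor in a weaker norm is an established idea (Narcowich et al., 2006; Fischer & Steinwart, 2020). The difficulty is to control that norm for an interpolant on arbitrary points. Our identity for this purpose was suggested by the weighted positivity method of Mayboroda & Maz'ya (2014) for polyharmonic equations on arbitrary domains.

**Notations.** We write $\|v\|_M^2=v^\top Mv$, $\preceq$ for the positive semidefinite order, and $e_j$ for the standard basis. The letter $C$ denotes constants that depend at most on the initialization scale $\kappa$. The samples $(x_i,y_i)_{i\le n}$, $n\ge2$, are i.i.d. from $\mathcal D$, and $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. The risk is $L_{\mathcal D}(f)=\mathbb E(y-f(x))^2$. We put $f^*(x)=\mathbb E[y\mid x]$, $\mathbf f^*=(f^*(x_i))_i$ and $L^*=L_{\mathcal D}(f^*)$.

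## 2 NTK-Based Analysis for Generalization under Label Noise

Section 2.1 recalls the existing bound. Section 2.2 shows that it diverges under noise, and Section 2.3 replaces it.

### 2.1 Preliminary: The Generalization Error Bound of Anonymous (n.d.)

Assume $\|x\|=1$ and $|y|\le1$. Consider the network

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max(w_r^\top x,0),$$

with independent $w_r(0)\sim\mathcal N(0,\kappa^2I)$ and uniform signs $a_r$. The matrix $W$ is trained by gradient descent on $\frac12\sum_i(y_i-f_W(x_i))^2$ with step size $\eta$. Write $f_k=f_{W(k)}$ and $u(k)=(f_k(x_i))_i$. The Gram matrix is

$$H_{ij}=h(x_i^\top x_j),\qquad h(t)=\frac{t(\pi-\arccos t)}{2\pi}.$$

Fix $\lambda_0\in(0,1]$ and $\delta\in(0,1/2)$.

**Theorem 2.1** (Theorem 2.5 in Anonymous (n.d.)). *Let $\kappa=\Theta(1)$, $m\ge\mathrm{poly}(n,\lambda_0^{-1},\delta^{-1})$ and $\eta=O(\lambda_0/n^2)$. Suppose $\lambda_{\min}(H)\ge\lambda_0$ with probability at least $1-\delta/3$. Then, with probability at least $1-\delta$, for $k\ge\Omega(\frac1{\eta\lambda_0}\log\frac n\delta)$,*

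$$\tfrac12L_{\mathcal D}(f_k)\le\sqrt2\,\mathrm{CMD}(\mathbf y-u(0))+O\Big(\sqrt{\log\tfrac n{\lambda_0\delta}\big/n}\Big).$$

We quote this statement only for comparison.

### 2.2 Divergence of the Existing Bound

**Proposition 2.1.** *Fix $\mathcal D$, and suppose that $H$ is almost surely invertible for every $n$.*

*(a) If $\mathrm{Var}(y\mid x)\ge\nu^2$ and $n\ge2\cdot3^d$, then $\mathbb E\,\mathrm{CMD}(\mathbf y-u(0))^2\ge\nu^2(n/2)^{1/d}/24$.*

*(b) If $f^*$ lies in the reproducing kernel Hilbert space of $h$, then $\mathbb E\,\mathrm{CMD}(\mathbf f^*-u(0))^2\to0$ as $n\to\infty$.*

Thus any fixed noise level sends the CMD to infinity in mean square, even when the CMD of the clean labels vanishes.

### 2.3 Revising the Complexity Measure

With $\omega_q=(1+\log q)^2/q^2$, define

$$K_{ij}=x_i^\top x_j+\sum_{q\ge1}\omega_q(x_i^\top x_j)^{2q},\qquad \mathcal C(v)=\sqrt{\frac{v^\top H^{-1}KH^{-1}v}{n}}.\tag{2}$$

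We call $\mathcal C$ the *critical CMD*. It measures the interpolant using a kernel whose Taylor coefficients, of order $1/(q\log^2q)$, are barely summable. For the rest of this section, assume

$$m\ge\frac{Cn^6\log(n/\delta)}{\lambda_0^5\delta^2},\qquad0<\eta\le\frac1n,\qquad k\ge\frac2{\eta\lambda_0}\log\frac n{\lambda_0}.\tag{3}$$

**Theorem 2.2** (Revision of Theorem 2.1). *With probability at least $1-\delta$ over the initialization and the samples, if $\lambda_{\min}(H)\ge\lambda_0$, then for all $k$ in Eq. 3,*

$$L_{\mathcal D}(f_k)\le C\log\frac n\delta\left[\mathcal C(\mathbf y-u(0))^2+\frac{\log(n/\delta)}n\right].\tag{4}$$

*Moreover, $\mathcal C(v)\le C\cdot\mathrm{CMD}(v)$ for every $v$.*

Eq. 4 therefore contains the squared form of Theorem 2.1, up to logarithms. The following deterministic result shows how much more it gives.

**Theorem 2.3** (Cost of one label). *Let $x_1,\dots,x_n$ be unit vectors in any dimension $d$.*

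*(a) Suppose $\lambda_{\min}(H)\ge\lambda_0$ and $x_i^\top x_j\ge-1+\gamma$ for all $i,j$, where $\gamma\in(0,1]$. Then*

$$\max_j\,(H^{-1}KH^{-1})_{jj}\le\Theta:=C\gamma^{-3}\log^4\frac{2n}{\gamma\lambda_0}.$$

*(b) For any inputs with $\lambda_e:=\lambda_{\min}(H-X^\top X/4)>0$,*

$$\frac1n\mathrm{tr}(H^{-1}KH^{-1})\le C\log^4\frac2{\lambda_e}+\frac{Cd}{n\lambda_e}.$$

Part (a) applies with $\gamma=1$ to nonnegative inputs, such as images or ReLU features. Under its hypotheses, the triangle inequality gives

$$\mathcal C(v)\le\min_\xi\big\{C\cdot\mathrm{CMD}(v-\xi)+\sqrt{\Theta/n}\,\|\xi\|_1\big\}.$$

Hence any $o(\sqrt{n/\Theta})$ labels may be corrected at vanishing cost before the CMD is computed. Random noise may affect all the labels.

**Corollary 2.1** (Tempered overfitting). *Fix $\gamma\in(0,1]$ and put $\ell=\log\frac{2n}{\gamma\lambda_0\delta}$. With probability at least $1-\delta$, if the hypotheses of Theorem 2.3(a) hold, then for all $k$ in Eq. 3,*

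$$L_{\mathcal D}(f_k)\le C\log\frac n\delta\cdot\underbrace{\mathrm{CMD}(\mathbf f^*-u(0))^2}_{\text{clean labels}}+C\gamma^{-3}\ell^6\Big(L^*+\frac\ell n\Big).$$

Adding a bias amounts to replacing $x$ by $(x,1)/\sqrt2$. In that case, both leading terms hold without logarithms in expectation.

**Theorem 2.4** (Constant cost of noise). *Suppose that the last coordinate of $x$ equals $1/\sqrt2$ and that the law of $x$ has no atoms. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge\mathbb P(\lambda_{\min}(H)\ge\lambda_0)-\delta$ such that, for all $k$ in Eq. 3,*

$$\mathbb E[\mathbb 1_{\mathcal E}L_{\mathcal D}(f_k)]\le C\Big(L^*+\mathbb E\,\mathrm{CMD}(\mathbf f^*-u(0))^2+\frac{\log(n/\delta)}n\Big),$$

*where the CMD is computed on $n+1$ inputs.*

When Proposition 2.1(b) applies, this bound is $CL^*+o(1)$, while the CMD in Theorem 2.1 diverges under noise. No predictor has risk below $L^*$, so the noise term is optimal up to a constant. This parallels the guarantee of Cover & Hart (1967) for the nearest-neighbour rule.

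**Remark.** Theorem 2.3(a) needs its condition on antipodes. Take $x_1,x_2$ at a small angle $\theta$, together with $-x_1,-x_2$. Then $\lambda_{\min}(H)$ has order $\theta^2$. For $c=H^{-1}e_1$, the odd part $x^\top Xc/4$ of the interpolant equals $1/2$ at $x_1$ and $0$ at $x_2$. Hence $c^\top Kc\ge\|Xc\|^2\ge4/\theta^2$.

## 3 Extension to Arbitrary Initialization

### 3.1 Problem Setup

Now let $W(0)$ and the signs $a_r$ be arbitrary, but fixed before the samples are drawn, and assume only $\|x\|\le1$. The input may come from a frozen feature extractor. The multi-output network of Anonymous (n.d.) consists of $d_o$ scalar networks that train independently. All our bounds apply to it by using $\delta/d_o$ for each output and summing, so we treat one output.

The initial kernel is

$$h_0(x,x')=\frac{x^\top x'}m\sum_r\mathbb 1\{w_r(0)^\top x\ge0,\ w_r(0)^\top x'\ge0\}.$$

Fix a positive semidefinite kernel $g$ with $g(x,x)\le1$. Fix also a possibly asymmetric factorization in a separable Hilbert space,

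$$g(x,x')=\langle\Psi(x),\Xi(x')\rangle,\qquad\|\Psi(x)\|\le1.$$

In this section, $H_{ij}=g(x_i,x_j)$ and $K_{ij}=\langle\Xi(x_i),\Xi(x_j)\rangle$, and $\mathcal C$ is formed from these matrices.

Fix $b\ge1$ and let $R=2nb/(\sqrt m\lambda_0)$. Let $\varphi(x)$ be the fraction of neurons with $|w_r(0)^\top x|\le R$, and put

$$\Delta(x,x')=\varphi(x)+\varphi(x')+|h_0(x,x')-g(x,x')|.$$

**Condition 1** (The kernel stays close to $g$). *For independent inputs $x,x'$, both $\mathbb E\Delta(x,x')^2$ and $\mathbb E\Delta(x,x)^2$ are at most $\delta\lambda_0^3/(32n^4)$.*

**Condition 2** (The initial residual is nearly bounded). *The residual $\rho=y-f_0(x)$ satisfies $\mathbb E[\rho^2\mathbb 1\{|\rho|>b\}]\le\delta/(4n)$.*

### 3.2 Generalization Error with Arbitrary Initialization

**Theorem 3.1.** *Assume Conditions 1 and 2 and $0<\eta\le1/n$. With probability at least $1-\delta$, if $\lambda_{\min}(H)\ge\lambda_0$, then for all $k\ge\frac2{\eta\lambda_0}\log\frac n{\lambda_0}$,*

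$$L_{\mathcal D}(f_k)\le C\log\frac n\delta\left[\mathcal C(\mathbf y-u(0))^2+\frac{b^2}n\right].$$

Taking $g=h_0$ and $\Psi=\Xi$ gives $K=H$, which is the measure in Theorem 3.1 of Anonymous (n.d.). Theorem 2.2 comes from an asymmetric choice.

**Remark.** Tempered overfitting fails for some initializations, because of the double-descent peak (Hastie et al., 2022). Let $d=n$, let $x$ be uniform on the hemisphere $e_1^\top x>0$, and let $y$ be an independent uniform sign. Take all $w_r(0)=Me_1$, with balanced signs. Then $f_0=0$ and $h_0(x,x')=x^\top x'$, and both conditions hold with $g=h_0$ for large $M$.

Averaged over the labels, the interpolant has risk at least $\mathrm{tr}(H^{-1})/n$. The number $1/(H^{-1})_{ii}$ is the squared distance from $x_i$ to the span of the other inputs, and has mean $1/n$. By the Markov and Cauchy–Schwarz inequalities, this risk is at least $n/2$ with probability at least $1/2$, although $L^*=1$.

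## 4 Conclusion

We replaced the CMD by a measure that is never larger up to a constant, and that charges label noise little more than its variance on arbitrarily clustered inputs. The width remains polynomial, and we have not optimized the logarithmic powers. It remains open which non-Gaussian initializations give tempered overfitting for every input law.

# Appendix

## A Proof of Theorem 3.1

Let $v(k)=\mathbf y-u(k)$, $c=H^{-1}v(0)$ and $\hat f(x)=\sum_ic_ig(x,x_i)$. The first lemma adapts the argument of Du et al. (2019).

**Lemma 1.** *In the setting of Theorem 3.1, with probability at least $1-\delta/2$, if $\lambda_{\min}(H)\ge\lambda_0$, then $\|f_k-f_0-\hat f\|_{L^2(\mathcal D)}\le3b/\sqrt n$ for all the stated $k$.*

*Proof.* Put $\epsilon_1^2=\sum_{i,j}\Delta(x_i,x_j)^2$ and $\epsilon_2(x)^2=\sum_i\Delta(x,x_i)^2$. By the two conditions and Markov's inequality, with probability at least $1-\delta/2$,

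$$\|v(0)\|\le b\sqrt n,\qquad\epsilon_1^2+\|\epsilon_2\|_{L^2}^2\le\lambda_0^3/(4n^2).$$

We show by induction that $\|v(t)\|\le(1-\eta\lambda_0/2)^t\|v(0)\|$. If this holds up to time $t$, then

$$\eta\sum_{s\le t}\|v(s)\|\le V:=2b\sqrt n/\lambda_0.$$

Each neuron thus stays within $\sqrt{n/m}\,V=R$ of its initial value through time $t+1$. Only the neurons counted by $\varphi(x)$ can change activation at $x$, and secant slopes of the ReLU lie in $[0,1]$. Therefore

$$f_{t+1}(x)-f_t(x)=\eta\sum_i\tilde g_t(x,x_i)v_i(t),\qquad|\tilde g_t-g|\le\Delta.\tag{5}$$

Since $\|H\|\le n$ and $\epsilon_1\le\lambda_0/2$, this gives $\|v(t+1)\|\le(1-\eta\lambda_0/2)\|v(t)\|$ and closes the induction.

Let $\bar c=\eta\sum_{t<k}v(t)$. Summing Eq. 5 gives

$$\Big|f_k(x)-f_0(x)-\sum_i\bar c_ig(x,x_i)\Big|\le\epsilon_2(x)V,\qquad\|H(c-\bar c)\|\le\|v(k)\|+\epsilon_1V.$$

Also $|\sum_i(c_i-\bar c_i)g(x,x_i)|\le\|c-\bar c\|_H\le\lambda_0^{-1/2}\|H(c-\bar c)\|$. The $L^2$ error is thus at most

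$$V\|\epsilon_2\|_{L^2}+\lambda_0^{-1/2}\|v(k)\|+\lambda_0^{-1/2}\epsilon_1V,$$

and each term is at most $b/\sqrt n$. ∎

The next lemma is a standard estimate in the style of Rudelson (1999). We use the following bound of Tropp (2012). For symmetric $N\times N$ matrices $B_i$ and independent uniform signs $\varepsilon_i$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\varepsilon_iB_i\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|}\Big).$$

**Lemma 2.** *Let $\psi,\psi_1,\dots,\psi_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\lambda=32\log(4n/\delta)$. With probability at least $1-\delta$, every $v$ orthogonal to all $\psi_i$ satisfies $\mathbb E\langle v,\psi\rangle^2\le\lambda\|v\|^2/n$.*

*Proof.* Suppose a unit vector $v$ violates the claim. Draw independent copies $\psi_i'$. The sum $\sum_i\langle v,\psi_i'\rangle^2$ has mean above $\lambda\ge8$ and variance at most its mean. By Chebyshev's inequality, it is at least $\lambda/2$ with probability at least $1/2$. In that case $\lambda_{\max}(\sum_iB_i)\ge1/2$, where

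$$B_i=M^{-1/2}(\psi_i'\psi_i'^\top-\psi_i\psi_i^\top)M^{-1/2},\qquad M=\tfrac\lambda2I+\sum_i(\psi_i\psi_i^\top+\psi_i'\psi_i'^\top).$$

Swapping $\psi_i$ and $\psi_i'$ preserves the law and flips the sign of $B_i$. The $B_i$ act on a space of dimension at most $2n$, and $\sum_iB_i^2\preceq(4/\lambda)I$. A violation therefore has probability at most $4ne^{-\lambda/32}=\delta$. ∎

**Proof of Theorem 3.1.** We have $\hat f(x)=\langle\Psi(x),\theta\rangle$, where $\theta=\sum_ic_i\Xi(x_i)$ and $\|\theta\|^2=n\,\mathcal C(v(0))^2$. Apply Lemma 2, with $\delta/2$, to

$$\psi=\mathbb 1\{|\rho|\le b\}\,(\Psi(x),\rho/b)/\sqrt2.$$

Since $\hat f$ interpolates $v(0)$, the vector $(-\theta,b)$ is orthogonal to every $\psi_i$. Hence

$$\mathbb E[(\rho-\hat f)^2\mathbb 1\{|\rho|\le b\}]\le C\log(n/\delta)(\|\theta\|^2+b^2)/n.$$

By Condition 2 and $|\hat f|\le\|\theta\|$, the event $|\rho|>b$ contributes at most $(1+\|\theta\|^2)/n$. Lemma 1 completes the proof. ∎

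## B Proofs of Section 2

### B.1 Additional Definitions

Let $\alpha_q=\binom{2q-2}{q-1}4^{1-q}/(2q)$. Then $\frac14q^{-3/2}\le\alpha_q\le\frac12q^{-3/2}$ and $\sum_q\alpha_q=1$. We use the Taylor series

$$1-\sqrt{1-t^2}=\sum_{q\ge1}\alpha_qt^{2q},\qquad2\pi h(t)=\frac\pi2t+\sum_{q\ge1}\alpha_q\Big(1+\frac1{2q-1}\Big)t^{2q}.$$

In particular, for $t\in[0,1]$,

$$h(1)-h(t)\le\frac{\frac\pi2(1-t)+2\sqrt{1-t^2}}{2\pi}\le\sqrt{1-t^2}.\tag{6}$$

Let $T=X^\top X$, and let $S_q\succeq0$ have entries $(x_i^\top x_j)^{2q}$. Define

$$A=\sum_q\alpha_qS_q,\qquad E=\sum_q\frac{\alpha_q}{2q-1}S_q,\qquad K_e=\sum_q\omega_qS_q.$$

Then $\bar H:=2\pi H=\frac\pi2T+A+E$ and $K=T+K_e$. Since $\omega_q\le Cq^{-1/4}\alpha_q$,

$$E\preceq A,\qquad K_e\preceq CA,\qquad K\preceq CH.\tag{7}$$

### B.2 Proof of Theorem 2.2

Eq. 7 gives $\mathcal C\le C\cdot\mathrm{CMD}$. Write $h(t)=t/4+\sum_q\beta_qt^{2q}$, so that $\beta_q\le q^{-3/2}/(2\pi)$. Take

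$$\Xi(x)=\big(x,(\omega_q^{1/2}x^{\otimes2q})_q\big),\qquad\Psi(x)=\big(x/4,(\beta_q\omega_q^{-1/2}x^{\otimes2q})_q\big).$$

These maps factor $g(x,x')=h(x^\top x')$, and the Gram matrix of $\Xi$ is the $K$ of Eq. 2. Moreover,

$$\|\Psi(x)\|^2\le\frac1{16}+\frac1{4\pi^2}\sum_q\frac1{q(1+\log q)^2}<1.$$

It remains to check the two conditions. For fixed $x$, the variable $f_0(x)$ is $\kappa$-sub-Gaussian. With $b=C\sqrt{\log(n/\delta)}$, the mean of $\rho^2\mathbb 1\{|\rho|>b\}$ over the initialization and $\mathcal D$ is therefore at most $\delta^2/(32n)$.

For fixed $x,x'$, averaging over the initialization gives $\mathbb E\varphi(x)^2\le R^2/\kappa^2+1/m$ and $\mathbb E(h_0-g)^2\le1/m$. Hence $\mathbb E\Delta^2\le Cn^2b^2/(m\lambda_0^2)$.

By Eq. 3 and Markov's inequality, both conditions hold with parameter $\delta/2$, except with probability $\delta/2$. Theorem 3.1 gives Eq. 4. ∎

### B.3 Proof of Theorem 2.3

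We first study the inverse of $A$, and then treat $E$ and $T$ as perturbations. Suppose $\lambda_A:=\lambda_{\min}(A)>0$. Fix $j$ and put

$$c=A^{-1}e_j,\qquad M_q=\sum_ic_ix_i^{\otimes2q},\qquad z_q=x_j^{\otimes2q}.$$

Thus $\|M_q\|^2=c^\top S_qc$. Define

$$D_{p,q}=M_{p+q}-M_p\otimes z_q-z_p\otimes M_q.$$

These tensors measure how far the functional $f\mapsto\sum_ic_if(x_i)$ is from obeying the Leibniz rule at $x_j$. Although $c$ can be arbitrarily large, their total size is bounded.

**Lemma 3** (Leibniz identity). $\ \sum_{p,q\ge1}\alpha_p\alpha_q\|D_{p,q}\|^2+\|M_1\|^2=2.$

*Proof.* The unit vectors $\phi_i=(\sqrt{\alpha_q}\,x_i^{\otimes2q})_q$ have Gram matrix $A$. Put $w=\sum_ic_i\phi_i$, so that $\langle w,\phi_i\rangle=\mathbb 1\{i=j\}$ and $\|w\|^2=c_j$. The double sum equals $\|U-U'\|^2$, where

$$U=\sum_ic_i\,\phi_i\otimes\phi_i,\qquad U'=w\otimes\phi_j+\phi_j\otimes w.$$

We have $(1-A_{il})^2=1-(x_i^\top x_l)^2$, that is,

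$$A_{il}^2=2A_{il}-(S_1)_{il}.\tag{8}$$

Hence $\|U\|^2=2c_j-\|M_1\|^2$. Also $\langle U,U'\rangle=2\sum_ic_i\langle w,\phi_i\rangle A_{ij}=2c_j$ and $\|U'\|^2=2c_j+2$. The terms in $c_j$ cancel in $\|U-U'\|^2$, leaving $2-\|M_1\|^2$. ∎

**Lemma 4.** *For $\varepsilon\in(0,1]$, we have $\sum_qq^{-2-\varepsilon}\|M_q\|^2\le500/\varepsilon^2$.*

*Proof.* Put $\tau_1=\|M_1\|$, and $\tau_q^2=\frac1{q-1}\sum_{p<q}\|D_{p,q-p}\|^2$ for $q\ge2$. Since $\alpha_p\alpha_{q-p}\ge1/(2q^3)$, Lemma 3 gives

$$\sum_q\tau_q^2/q^2\le8.$$

Decompose $M_q=\mu_qz_q+M_q^\perp$ with $M_q^\perp\perp z_q$. Both parts have norm at most $\|c\|_1$.

*The orthogonal part.* The tensors $M_p^\perp\otimes z_{q-p}$ and $z_p\otimes M_{q-p}^\perp$ are orthogonal. Their sum differs from $M_q^\perp$ by a projection of $D_{p,q-p}$. Taking the root mean square over $p<q$ gives, for $q\ge2$,

$$\|M_q^\perp\|\le\Big(\frac2{q-1}\sum_{p<q}\|M_p^\perp\|^2\Big)^{1/2}+\tau_q.$$

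Also $\|M_1^\perp\|\le\tau_1$. Bernoulli's inequality gives

$$(q-1)^{-2-\varepsilon}-q^{-2-\varepsilon}\ge(2+\varepsilon)\frac{q^{-2-\varepsilon}}{q-1},\qquad\text{so}\qquad\sum_{q>p}\frac{2q^{-2-\varepsilon}}{q-1}\le\frac2{2+\varepsilon}p^{-2-\varepsilon}.$$

Let $Y^2=\sum_qq^{-2-\varepsilon}\|M_q^\perp\|^2$, which is finite. Minkowski's inequality yields $Y\le\sqrt{2/(2+\varepsilon)}\,Y+\sqrt8$. Since $1-\sqrt{2/(2+\varepsilon)}\ge\varepsilon/6$, we get $Y^2\le288/\varepsilon^2$.

*The parallel part.* Pairing $D_{p,q-p}$ with $z_q$ and averaging over $p$ gives

$$\mu_q=\frac2{q-1}\sum_{p<q}\mu_p+\zeta_q,\qquad|\zeta_q|\le\tau_q.$$

Set $\zeta_1=\mu_1$, $\bar\mu_0=0$ and $\bar\mu_q=\frac1{q(q+1)}\sum_{p\le q}\mu_p$. Then, for all $q\ge1$,

$$\mu_q=2q\bar\mu_{q-1}+\zeta_q,\qquad\bar\mu_q-\bar\mu_{q-1}=\frac{\zeta_q}{q(q+1)}.$$

As $\mu_q$ is bounded, $\bar\mu_q\to0$. Summing the second relation from $q$ to infinity gives

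$$\frac{|\mu_q|}q\le\frac{\tau_q}q+2\sum_{p\ge q}\frac{\tau_p}{p^2}.$$

The dual form of Hardy's inequality states that $\|(\sum_{p\ge q}s_p/p)_q\|_2\le2\|s\|_2$. With $s_p=\tau_p/p$, it gives $\sum_q\mu_q^2/q^2\le25\cdot8=200$. Adding the two parts proves the lemma. ∎

**Lemma 5.** *We have $\|c\|_{K_e}\le C\log^2(e/\lambda_A)$ and $\|Ec\|_{A^{-1}}\le16$.*

*Proof.* Let $s=4\log(e/\lambda_A)\ge4$, and split the sum $\|c\|_{K_e}^2=\sum_q\omega_q\|M_q\|^2$ at $q=e^s$. For $q\le e^s$, we have $\omega_q\le e(1+s)^2q^{-2-1/s}$. By Lemma 4, these terms contribute at most $Cs^4$. For $q>e^s$, we have $\omega_q\le C\lambda_A\alpha_q$. These terms contribute at most $C\lambda_A\,c^\top Ac\le C$.

For any vector $v$, the Cauchy–Schwarz inequality and Lemma 4 with $\varepsilon=1$ give

$$v^\top Ec\le\|v\|_A\Big(\sum_q\alpha_qq^{-2}\|M_q\|^2\Big)^{1/2}\le\sqrt{250}\,\|v\|_A.\qquad∎$$

Now let $c^*=\bar H^{-1}e_j$. For any $\tilde c\in\mathbb R^n$,

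$$\bar H(c^*-\tilde c)=(A+E)(c-\tilde c)-Ec-\tfrac\pi2T\tilde c.$$

If $0\preceq M\preceq\bar H$, then $\|Mv\|_{\bar H^{-1}}\le\|v\|_M$. With Lemma 5, this gives

$$\|c^*-\tilde c\|_{\bar H}\le16+2\|c-\tilde c\|_A+2\|X\tilde c\|.\tag{9}$$

Also $\|\tilde c\|_K\le\|X\tilde c\|+\|\tilde c-c\|_{K_e}+\|c\|_{K_e}$. Using Eq. 7, we conclude that

$$\|c^*\|_K\le C\big(\log^2(e/\lambda_A)+\|c-\tilde c\|_A+\|X\tilde c\|\big).\tag{10}$$

**Proof of Theorem 2.3(a).** Put $\ell_0=\log\frac{2n}{\gamma\lambda_0}$. We first bound $\lambda_A$ through entrywise powers, as in Oymak & Soltanolkotabi (2020). Let $t=x_i^\top x_l$ with $i\ne l$. If $t\ge0$, then $\lambda_0\le h(1)-h(t)\le\sqrt{1-t^2}$ by Eq. 6. If $t<0$, then $1-t^2\ge\gamma$. In both cases $t^2\le1-\gamma\lambda_0^2$.

For $q=\lceil\log(2n)/(\gamma\lambda_0^2)\rceil$, Gershgorin's theorem gives $S_q\succeq I/2$. Hence $\lambda_A\ge\alpha_q/2\ge e^{-C\ell_0}$, and $\|c\|_1\le\sqrt n/\lambda_A\le e^{C\ell_0}$.

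We next choose $\tilde c$ so that $X\tilde c$ is small. Let $Q=\lceil C\ell_0/\gamma\rceil$ be large enough that $e^{-\gamma Q}\|c\|_1\le1$. Put

$$P(t)=\Big(\frac{t(1+t)}2\Big)^Q,\qquad\chi_\pm(t)=P(t)\pm P(-t).$$

The coefficients of $P$ are nonnegative, $P(1)=1$ and $P(-1)=0$. So $\chi_+$ is a convex combination of the monomials $t^{2q}$ with $1\le q\le Q$. Likewise, $\chi_-$ is a convex combination of the $t^{2q-1}$ with $1\le q\le Q$. On $[-1+\gamma,1]$,

$$|\chi_+(t)-\chi_-(t)|=2|P(-t)|\le2e^{-\gamma Q}.$$

Let $t_i=x_i^\top x_j$ and $\tilde c_i=\chi_+(t_i)c_i$. By Lemma 4, $\|M_q\|\le Cq^{3/2}$. The vector $\sum_ic_it_i^{2q-1}x_i$ is the contraction of $M_q$ with $x_j^{\otimes(2q-1)}$. Therefore

$$\|X\tilde c\|\le\max_{q\le Q}\|M_q\|+2e^{-\gamma Q}\|c\|_1\le CQ^{3/2}.$$

Contracting the last $2q$ factors of $D_{p,q}$ with $z_q$ gives $\sum_ic_i(t_i^{2q}-1)x_i^{\otimes2p}-\mu_qz_p$. By Lemma 3 and $\sum_p\alpha_p=1$,

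$$\big\|\big(c_i(t_i^{2q}-1)\big)_i\big\|_A\le\Big(\sum_p\alpha_p\|D_{p,q}\|^2\Big)^{1/2}+|\mu_q|\le\sqrt{2/\alpha_q}+\|M_q\|\le Cq^{3/2}.$$

By convexity, $\|c-\tilde c\|_A\le CQ^{3/2}$. Eq. 10 now gives

$$(H^{-1}KH^{-1})_{jj}=4\pi^2\|c^*\|_K^2\le C(\ell_0^4+Q^3)\le C\gamma^{-3}\ell_0^4.\qquad∎$$

**Proof of Theorem 2.3(b).** Let $F=A+E$. Since $F\preceq2A$, we have $\lambda_A\ge\pi\lambda_e$. As $F^{-1}e_j=c-F^{-1}Ec$, Lemma 5 and Eq. 7 give $\|F^{-1}e_j\|_{K_e}\le C\log^2(e/\lambda_A)$.

The matrix $N=F^{-1}-\bar H^{-1}$ has rank at most $d$ and satisfies $0\preceq N\preceq F^{-1}$. Hence

$$\sum_j\|Ne_j\|_{K_e}^2\le C\,\mathrm{tr}(NFN)\le C\,\mathrm{tr}N\le Cd/\lambda_A.$$

Finally, $\sum_j\|X\bar H^{-1}e_j\|^2\le\lambda_A^{-1}\mathrm{tr}(X\bar H^{-1}X^\top)\le d/\lambda_A$. Since $K=T+K_e$, these three bounds prove the claim. ∎

### B.4 Proof of Corollary 2.1

Let $\xi=\mathbf y-\mathbf f^*$. Then $\sqrt n\,\mathcal C(\xi)=\|\sum_j\xi_jK^{1/2}H^{-1}e_j\|$. Condition on inputs satisfying the hypotheses of Theorem 2.3(a). The summands are independent and centered, with norms at most $2\sqrt\Theta$. Their second moments sum to at most $\Theta\sum_j\mathrm{Var}(y_j\mid x_j)$.

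We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Independent centered vectors with $\|Y_j\|\le M$ and $\sum_j\mathbb E\|Y_j\|^2\le V$ satisfy

$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).$$

Its scalar case gives $\sum_j\mathrm{Var}(y_j\mid x_j)\le2nL^*+C\ell$, except with probability $\delta/4$ over the inputs. The vector case then gives $\mathcal C(\xi)^2\le C\Theta\ell(L^*+\ell/n)$, except with a further probability $\delta/4$.

Now apply Theorem 2.2 with $\delta/2$, and use

$$\mathcal C(\mathbf y-u(0))\le C\cdot\mathrm{CMD}(\mathbf f^*-u(0))+\mathcal C(\xi).\qquad∎$$

### B.5 Proof of Theorem 2.4

We work with $n+1$ samples. Almost surely no two inputs are equal or antipodal, so $S_q\to I$ and $A$ is invertible. The bias coordinate gives $Xv=\sqrt2(\sum_iv_ix_ix_i^\top)e_d$. Hence $T\preceq2S_1\preceq4A$, and so $A\preceq\bar H\preceq9A$.

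Fix $j$ and keep the notation of Section B.3. By Lemma 3, $\|Xc\|^2\le2\|M_1\|^2\le4$. Eq. 9 with $\tilde c=c$ gives $\|c^*-c\|_A\le20$.

Let $p_i=1/(A^{-1})_{ii}$, the squared distance from $\phi_i$ to the span of the other $\phi_l$. Choose a unit vector $\nu_i$ orthogonal to that span, with $\langle\nu_i,\phi_i\rangle=\sqrt{p_i}$. Let $(o_i)$ be the Gram–Schmidt basis of $(\phi_i)$, starting from $\phi_j$. Then $\langle o_i,\phi_i\rangle\ge\sqrt{p_i}$, and the tensors $\nu_i\otimes o_i$ are orthonormal. By Bessel's inequality and Eq. 8, every vector $v$ satisfies

$$\sum_ip_i^2v_i^2\le\Big\|\sum_iv_i\phi_i\otimes\phi_i\Big\|^2\le2\|v\|_A^2.\tag{11}$$

For $i\ne j$, both $\nu_i$ and $o_i$ are orthogonal to $\phi_j$, so $\nu_i\otimes o_i\perp U'$. Bessel's inequality and Lemma 3 therefore give

$$\sum_{i\ne j}p_i^2c_i^2\le\|U-U'\|^2\le2.\tag{12}$$

Define $(Jv)_i=(\bar H^{-1}v)_i/(\bar H^{-1})_{ii}$. By block inversion, this is the error at $x_i$ of the interpolant of $v$ on the other points, which is the classical leave-one-out formula. We have $(Je_j)_j=1$ and $1/(\bar H^{-1})_{ii}\le9p_i$. Applying Eq. 11 to $\bar H^{-1}v$ and to $c^*-c$, and using Eq. 12, we obtain

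$$\|Jv\|^2\le Cv^\top H^{-1}v,\qquad\|Je_j\|^2\le1+81(\sqrt2+20\sqrt2)^2.$$

Let $\hat f$ be the interpolant of $\mathbf y-u(0)$ on the first $n$ samples. The samples are exchangeable. Given the inputs and the initialization, the $\xi_j$ are independent and centered. Thus

$$\mathbb EL_{\mathcal D}(f_0+\hat f)=\frac{\mathbb E\|J(\mathbf y-u(0))\|^2}{n+1}=\frac{\mathbb E\|J(\mathbf f^*-u(0))\|^2+\sum_j\mathbb E[\xi_j^2\|Je_j\|^2]}{n+1}.$$

The right side is at most $C(\mathbb E\,\mathrm{CMD}(\mathbf f^*-u(0))^2+L^*)$.

Let $\mathcal E$ be the event, for the first $n$ samples, that $\lambda_{\min}(H)\ge\lambda_0$ and the conclusion of Lemma 1 holds. By Section B.2, it has the stated probability with $b^2=C\log(n/\delta)$. On $\mathcal E$, we have $L_{\mathcal D}(f_k)\le2L_{\mathcal D}(f_0+\hat f)+18b^2/n$, which completes the proof. ∎

### B.6 Proof of Proposition 2.1

(a) Averaging over the labels shows that the conditional mean of $\mathrm{CMD}(\mathbf y-u(0))^2$ is at least $\nu^2\mathrm{tr}(H^{-1})/n$. Put $\varrho=3(2/n)^{1/d}\le1$. The sphere splits into at most $(3/\varrho)^d=n/2$ cells of diameter at most $2\varrho$. So at least $n/2$ inputs $x_j$ share a cell with another input $x_i$. For these,

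$$1/(H^{-1})_{jj}\le\|e_j-e_i\|_H^2\le2\|x_i-x_j\|\le4\varrho.$$

The middle inequality follows from Eq. 6 if $x_i^\top x_j\ge0$, and from $|h|\le1/2$ otherwise. Hence $\mathrm{tr}(H^{-1})/n\ge1/(8\varrho)$, as claimed.

(b) The quantity $n\,\mathrm{CMD}(\mathbf f^*)^2$ is at most the squared kernel norm of $f^*$, so it suffices to treat $u(0)$. The arc-cosine formula (Cho & Saul, 2009) states that $\mathbb Ef_0(x)f_0(x')=\kappa^2\big(h(t)+\sqrt{1-t^2}/(2\pi)\big)$, where $t=x^\top x'$. Therefore

$$\mathbb E[u(0)u(0)^\top\mid X]=\frac{\kappa^2}{2\pi}\Big(\frac\pi2T+\mathbf 1\mathbf 1^\top+E\Big).$$

Fix $Q$. The terms of $E$ with $q>Q$ sum to a matrix at most $\bar H/Q$. The remaining terms in the parentheses have total rank at most some $N_{d,Q}$ independent of $n$. Their sum is at most $(2d+1)\bar H$, because $\mathbf 1\mathbf 1^\top\preceq dS_1$. Hence

$$\mathbb E\,\mathrm{CMD}(u(0))^2\le\kappa^2\Big(\frac{(2d+1)N_{d,Q}}n+\frac1Q\Big).$$

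Let $n\to\infty$, and then $Q\to\infty$. ∎
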